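# Signal allocation for generic identifiability of subnetworks: tight approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Cheng and Van den Hof allocate excitation signals for a subnetwork of a fully measured dynamic network by computing one disconnecting set per output node. This paper determines how far that procedure can be improved when prior bounds on module orders are not exploited. Under their structural rank assumption on known modules, the procedure uses the minimum number of signals for one output node, even if external signals are already present. For $k$ output nodes and actuator prices in $[1,\rho]$, its cost is at most $k\rho$ times the optimum. Unless P = NP, no polynomial-time algorithm guarantees a smaller constant for any fixed $k$ and rational $\rho$. Without the rank assumption, no constant is achievable even for one module. For $k$ modules entering one node, with all modules unknown and noise spectra unused, their indirect identification method attains the best polynomial-time ratio for the joint cost of uniformly priced actuators and sensors, up to two sensors. When few unknown modules enter each output node, a greedy allocation replaces the factor $k$ by a logarithm.

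## 1 Introduction

Networks of transfer functions are a standard model for interconnected dynamic systems [2,3]. Before their modules can be estimated, actuators and sensors must be placed so that the data determine the modules of interest. This requirement is called network identifiability [4]. If all nodes are measured, or all are excited, its generic version can be tested by counting vertex disjoint paths [1,5].

Finding a cheap experiment that passes this test is a separate problem. For a full network, graph covering procedures are given in [6,7], without a guarantee of minimality. For a subnetwork of modules with a common output node, Algorithm 1 of [1] allocates signals by means of a minimum disconnecting set. The same set yields an indirect identification method that generalizes [8] and is extended in [9].

Three questions remain open in [1]. Minimality is guaranteed only if no usable external signal is initially present. Several output nodes are handled by repeating the algorithm row by row, and the resulting loss is not analyzed. Finally, the indirect method saves actuators and sensors, but its distance from the cheapest experiment is unknown. To our knowledge, the subsequent literature gives neither approximation guarantees nor matching lower bounds for these subnetwork problems.

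This paper answers the three questions. Competing models may have any order, as in [5], and all computational lower bounds assume P ≠ NP. The structural rank assumption of [1] is in force except in (c).

- **(a)** For one output node, Algorithm 1 always uses the minimum number of signals.
- **(b)** The row-by-row procedure has ratio $k\rho$ for $k$ output nodes and prices in $[1,\rho]$. It ignores prices and never looks ahead, yet no polynomial-time algorithm has a smaller constant ratio. In particular, it is NP-hard to beat the factor 2 for just two modules and equal prices.
- **(c)** Without the structural rank assumption, one module with equal prices admits no constant ratio.
- **(d)** Suppose that all modules are unknown, noise spectra are unused, an actuator costs $\alpha$ and a sensor costs $\beta$. For $k$ modules entering one node, the indirect method has ratio $k(\alpha+\beta)/(k\alpha+\beta)$, up to two sensors. This constant is also optimal.
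- **(e)** If at most $d$ unknown modules enter each of $k$ output nodes, a greedy allocation has ratio $2(d+\ln k)$ for arbitrary positive prices.

The closest lower bounds in control concern minimal controllability [10] and minimal reachability [11]. They use specially chosen numerical system matrices, and (c) is of this kind. Results (b) and (d) use only unknown generic modules and give exact constants. The reduction starts from the PCP theorem of [12]. Encoding labels by replicated coordinates and decoding short lists of labels are standard ideas from Label Cover reductions [13,14,15]. The analysis of (e) combines Wolsey's greedy argument [16] with an exponential potential.

Section 2 states the problem, and Sections 3–6 establish (a)–(e). Longer proofs are in the Appendix.

## 2 Preliminaries and problem formulation

### 2.1 Dynamic networks and model sets

Consider the network
$$
w(t)=G(q)w(t)+X(q)\xi(t),
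$$
with node set $\mathcal W=\{w_1,\dots,w_L\}$. The vector $\xi$ collects the set $\mathcal X$ of initial external signals, which are measured excitations or white noises.

The matrices $G$ and $X$ are rational, proper and stable, and $G$ has zero diagonal. The inverse of $I-G$ is stable, and all principal minors of $I-G(\infty)$ are nonzero. If noise is present, we impose the normalization and feedthrough conditions of [1, Assumptions 1 and 2]. Second-order data then determine $(I-G)^{-1}X$ [1, Proposition 1].

Each entry of $G$ and $X$ is either known, possibly zero, or unknown. A model is *admissible* if it has the prescribed known entries and satisfies the above conditions. The true model belongs to a family of admissible models in which the unknown entries are rationally and independently parametrized by $\theta$.

The following is Assumption 5 of [1]. It is imposed everywhere except in Theorem 3.

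**Assumption 1.** Every submatrix of $[\,G-I\ \ X\,]$ that is independent of $\theta$ has the largest rank permitted by its zero pattern.

It holds if all nonzero modules are unknown and $\mathcal X=\emptyset$. Appending a unit column to $X$ preserves it.

### 2.2 Notations and definitions

The graph has vertex set $\mathcal W\cup\mathcal X$ and one edge for each entry of $G$ or $X$ that is not fixed to zero. The out-neighbors of a set $\mathcal Y$ form $\mathcal N^+(\mathcal Y)$. The columns of $T=(I-G)^{-1}[\,I\ \ X\,]$ are indexed by the vertices, and subscripts select submatrices.

Let $b_{\mathcal Y\to\mathcal Z}$ be the maximum number of vertex disjoint paths from $\mathcal Y$ to $\mathcal Z$, where a single vertex counts as a path. A $\mathcal Y$–$\mathcal Z$ *disconnecting set* meets all such paths. By Menger's theorem its minimum size is $b_{\mathcal Y\to\mathcal Z}$. Consequently, in a maximum family of disjoint paths, each path contains exactly one vertex of a given minimum disconnecting set, and each of these vertices lies on a path.

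For fixed $\mathcal Z$, the function $\mathcal Y\mapsto b_{\mathcal Y\to\mathcal Z}$ is a matroid rank function [17]. It is therefore monotone and submodular, and adding one vertex raises it by at most one.

### 2.3 Network identifiability

For an output node $w_j$, define the following sets.

- $\mathcal W_j$ contains the nodes with an unknown edge to $w_j$.
- $\bar{\mathcal W}_j\subseteq\mathcal W_j$ contains the inputs of the target modules, and $\mathcal W_j'=\mathcal W_j\setminus\bar{\mathcal W}_j$.
- $\mathcal X_j$ contains the initial external signals without an unknown edge to $w_j$.

An *allocation* $\mathcal U\subseteq\mathcal W$ adds a separate measured signal, with known unit gain, at each of its nodes.

**Definition 1.** An allocation $\mathcal U$ is *feasible for $w_j$* if, for almost all $\theta$, every admissible model with the same $T_{\mathcal W,\mathcal X\cup\mathcal U}$ as the true model has the same $G_{j\bar{\mathcal W}_j}$. It is *feasible* if this holds for every output node under consideration.

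**Proposition 1** ([1, Lemmas 2 and 4, Proposition 3]). *Let $\mathcal Y=\mathcal X_j\cup\mathcal U$. Whether or not Assumption 1 holds, $\mathcal U$ is feasible for $w_j$ if and only if*
$$
\operatorname{rank}T_{\mathcal W_j\mathcal Y}=|\bar{\mathcal W}_j|+\operatorname{rank}T_{\mathcal W_j'\mathcal Y}\tag{1}
$$
*for almost all $\theta$. Under Assumption 1, the generic rank of $T_{\mathcal Z\mathcal Y}$ is $b_{\mathcal Y\to\mathcal Z}$ for every $\mathcal Z\subseteq\mathcal W$, so (1) becomes*
$$
b_{\mathcal Y\to\mathcal W_j}=|\bar{\mathcal W}_j|+b_{\mathcal Y\to\mathcal W_j'}.\tag{2}
$$

Equation (1) merges the two rank conditions of [1]. If it fails, $T_{\mathcal W_j\mathcal Y}$ has a left null vector with a nonzero target part. Adding a small, stable, strictly proper multiple of this vector to row $j$ of $G$ gives an admissible model with the same data. Thus unrestricted orders take the place of the openness assumption in [1].

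### 2.4 Problem formulation

Each node has a price $c(v)>0$, and $c(\mathcal U)=\sum_{v\in\mathcal U}c(v)$. Given targets at $k$ output nodes, we seek a feasible allocation of minimum cost OPT. An algorithm has *ratio* $\gamma$ if it always returns a feasible allocation of cost at most $\gamma\,\mathrm{OPT}$.

For one output node, Algorithm 1 of [1] computes a minimum disconnecting set $\mathcal D$ from $\mathcal X_j\cup\mathcal N^+(\bar{\mathcal W}_j)$ to $\mathcal W_j'$. It then adds
$$
n_j=|\mathcal D\cup\bar{\mathcal W}_j|-b_{\mathcal X_j\to\mathcal D\cup\bar{\mathcal W}_j}\tag{3}
$$
signals, so that all of $\mathcal D\cup\bar{\mathcal W}_j$ is reached by disjoint paths. The signals are placed at nodes that $\mathcal D$ disconnects from $\mathcal W_j'$. The result is feasible [1, Theorem 6]. The *row-by-row procedure* applies this algorithm to each output node in turn, counting earlier signals as initial ones.

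**Example 1.** Take nodes $s,x,y,a_1,\dots,a_k,o_1,\dots,o_k$. The edges are $x\to y$ and, for every $j$,
$$
s\to a_j,\qquad x\to a_j,\qquad s\to o_j,\qquad a_j\to o_j,\qquad y\to o_j.
$$
All modules are unknown, there are no initial signals, and the targets are $s\to o_j$. In every row $\mathcal D=\{a_j\}$, which rules out signals at $x$ and $y$. The procedure therefore excites the $k+1$ nodes $s,a_1,\dots,a_k$. However, $\{s,x,y\}$ is feasible, since it has three disjoint paths to each $\mathcal W_j=\{s,a_j,y\}$.

In this example, one extra signal at $y$ lets all rows share the signal at $x$. The question is whether such savings can be found efficiently.

## 3 Optimal allocation for one output node

Define
$$
f_j(\mathcal U)=b_{\mathcal X_j\cup\mathcal U\to\mathcal W_j},\qquad
\mathcal S_j=\bar{\mathcal W}_j\cup\mathcal N^+(\bar{\mathcal W}_j).
$$
The next lemma recasts the disconnecting set condition of [1, Theorem 4 and Corollary 1] in terms of one fixed set.

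**Lemma 1.** *An allocation $\mathcal U$ is feasible for $w_j$ if and only if $f_j(\mathcal U\cup\mathcal S_j)=f_j(\mathcal U)$. Moreover, every allocation satisfies*
$$
f_j(\mathcal U\cup\mathcal S_j)\ge|\bar{\mathcal W}_j|+b_{\mathcal X_j\cup\mathcal U\cup\mathcal N^+(\bar{\mathcal W}_j)\to\mathcal W_j'}.\tag{4}
$$

See the Appendix for the proof. By submodularity, supersets of feasible allocations are feasible. The lemma also gives the exact number of signals that one row requires.

**Theorem 1.** *For any initial external signals, the minimum size of an allocation feasible for $w_j$ is $f_j(\mathcal S_j)-f_j(\emptyset)$. Algorithm 1 of [1] attains it for every choice of the minimum disconnecting set.*

*Proof.* If $\mathcal U$ is feasible, Lemma 1 gives
$$
|\mathcal U|\ge f_j(\mathcal U)-f_j(\emptyset)\ge f_j(\mathcal S_j)-f_j(\emptyset).
$$
Let $\mathcal D$ be the set used by the algorithm. By (4), $f_j(\mathcal S_j)\ge|\bar{\mathcal W}_j|+|\mathcal D|$. Every path from $\mathcal X_j$ to $\mathcal W_j$ meets $\mathcal D\cup\bar{\mathcal W}_j$, so $f_j(\emptyset)\le b_{\mathcal X_j\to\mathcal D\cup\bar{\mathcal W}_j}$. Hence $|\mathcal U|\ge f_j(\mathcal S_j)-f_j(\emptyset)\ge n_j$. The algorithm achieves feasibility with $n_j$ signals, which proves both claims. ∎

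**Corollary 1.** *For $k$ output nodes and prices in $[1,\rho]$, the row-by-row procedure has ratio $k\rho$.*

*Proof.* An optimal allocation $\mathcal U^*$ remains feasible in the presence of earlier signals. By Theorem 1, each row adds at most $|\mathcal U^*|\le\mathrm{OPT}$ signals, each of price at most $\rho$. ∎

## 4 Lower bounds for signal allocation

### 4.1 Several output nodes and unequal prices

The main result is that the constant in Corollary 1 cannot be reduced by any efficient method.

**Theorem 2.** *Assume P ≠ NP.*

*(i) Fix an integer $k\ge1$, a rational $\rho\ge1$ with $k\rho>1$, and $\varepsilon>0$. No polynomial-time algorithm has ratio $k\rho-\varepsilon$ for $k$ output nodes and prices in $\{1,\rho\}$.*

*(ii) Fix $\mu\in(0,1)$. If $k$ is part of the input, no polynomial-time algorithm has ratio $2^{(\log L)^{1-\mu}}$, even with unit prices.*

*Both statements hold for acyclic networks with paths of at most two edges, all nonzero modules unknown, and no initial signals. Each output node may be required to have one target, with all targets sharing their input.*

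The proof, given in the Appendix, uses the following construction. Take a constraint satisfaction instance with $m$ constraints, each involving at most $p$ variables over an alphabet $\Sigma$. Let $\deg u\ge1$ be the number of constraints containing the variable $u$. Put $M=pm$, so that $\sum_u\deg u\le M$.

For integers $k\ge1$ and $N\ge2$, the network $\Gamma$ has these nodes:

- an input $s$ and outputs $o_1,\dots,o_k$;
- *demand nodes* $a_{j,e,h}$, for $1\le j\le k$, each constraint $e$, and $1\le h\le Np$;
- a block $\mathcal B_{u,\sigma}$ of $\deg u$ *label nodes*, for each variable $u$ and each $\sigma\in\Sigma$;
- *selector nodes* $x_{e,\pi,h}$, for each constraint $e$, each assignment $\pi$ to its variables that satisfies it, and $1\le h\le Np$.

Let $\mathcal A_j$ be the set of the $NM$ demand nodes with first index $j$. The edges run

- from $s$ to every demand node;
- from $x_{e,\pi,h}$ to $a_{1,e,h},\dots,a_{k,e,h}$, and to all nodes of $\mathcal B_{u,\pi(u)}$ for each variable $u$ of $e$;
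- to $o_j$ from $s$, from all of $\mathcal A_j$, and from all label nodes.

All modules are unknown, and the targets are $s\to o_j$.

As in Example 1, one selector can replace $k$ signals at demand nodes, provided that its label blocks are also supplied with excitation. Many selectors can share few blocks only if they agree on the values of the variables. The next lemma makes this precise.

**Lemma 2.** *(i) If the instance is satisfiable, $\Gamma$ has a feasible allocation with at most $(N+2)M$ nodes, none of them a demand node.*

*(ii) Let $K\ge1$, and suppose that every assignment satisfies at most a fraction $(pKN^3)^{-p}$ of the constraints. If $\mathcal U$ is feasible for $o_j$ and $|\mathcal U|\le KNM$, then*
$$
|\mathcal U\cap\mathcal A_j|\ge(N-1)M.
$$

In the second case almost every demand node needs its own signal, so the rows share almost nothing.

### 4.2 The role of the structural rank assumption

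Assumption 1 enters [1] as a condition for replacing ranks by path counts. It turns out to be essential for efficient synthesis as well.

**Theorem 3.** *Assume P ≠ NP and fix $\mu\in(0,1)$. Without Assumption 1, no polynomial-time algorithm has ratio $2^{(\log L)^{1-\mu}}$, even for one target module and unit prices. This holds for acyclic networks without initial signals in which every known nonzero module equals 1.*

The proof is in the Appendix. With Assumption 1, Theorem 1 solves the same problem exactly by maximum flow computations.

## 5 Indirect identification method

We now count sensors too. In this section all nonzero modules are unknown, no excitation is initially present, and noise spectra are not used.

An *experiment* $(\mathcal U,\mathcal C)$ excites $\mathcal U$, measures $\mathcal C$, and provides $T_{\mathcal C\mathcal U}$. It is feasible if, for almost all $\theta$, these data determine the targets among all admissible models. Its cost is $\alpha|\mathcal U|+\beta|\mathcal C|$, with rational $\alpha\ge0$ and $\beta>0$. Here OPT is the minimum over all feasible experiments, whatever identification method they require.

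Let the targets be $k$ modules entering one node $w_j$, and let $\mathcal D$ be a minimum $\mathcal N^+(\bar{\mathcal W}_j)$–$\mathcal W_j'$ disconnecting set. Following [1, Section 7], the *indirect experiment* is
$$
\mathcal U=\mathcal D\cup\bar{\mathcal W}_j,\qquad \mathcal C=\mathcal U\cup\{w_j\}.
$$

**Theorem 4.** *In this setting, let*
$$
\gamma=\frac{k(\alpha+\beta)}{k\alpha+\beta}.
$$
*(i) The indirect experiment is feasible and costs at most $\gamma\,\mathrm{OPT}+2\beta$.*

*(ii) Fix $k\ge2$, $\alpha$, $\beta$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always finds a feasible experiment of cost at most $(\gamma-\varepsilon)\,\mathrm{OPT}+2\beta$.*

The proof is in the Appendix. For one module, the indirect experiment is thus optimal up to two sensors. For $k$ modules the threshold is $2k/(k+1)$ when actuators and sensors have equal prices, and $k$ when only sensors are counted.

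## 6 Output nodes with few unknown modules

Return to full measurement. Many modules enter each output node of $\Gamma$, and this is unavoidable: for small $d=\max_j|\mathcal W_j|$, the row-by-row guarantee can be improved substantially.

Choose a rational $\lambda>1$. Define $\Phi=\sum_j\phi_j$, where
$$
\phi_j(\mathcal U)=
\begin{cases}
0,&\text{if }\mathcal U\text{ is feasible for }w_j,\\
\lambda^{|\mathcal W_j|-f_j(\mathcal U)-1},&\text{otherwise.}
\end{cases}
$$
The *greedy procedure* starts with $\mathcal U=\emptyset$. While $\Phi(\mathcal U)>0$, it adds a node $v$ that maximizes $[\Phi(\mathcal U)-\Phi(\mathcal U\cup\{v\})]/c(v)$. It needs $O(kL^2)$ maximum flow computations.

**Theorem 5.** *For $k$ output nodes and arbitrary positive prices, the greedy procedure has ratio*
$$
\frac{\lambda}{\lambda-1}\bigl(1+\ln k+(d-1)\ln\lambda\bigr).
$$

The proof is in the Appendix. The choice $\lambda=2$ gives a ratio of at most $2(d+\ln k)$. For fixed $d$, the choice $\lambda=2+\lceil\ln k\rceil$ gives $(1+o(1))\ln k$, whereas the row-by-row procedure loses a factor $(k+1)/3$ in Example 1.

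The logarithm is necessary already for $d=1$. Given a set cover instance with $k$ elements, create a target $a_i\to o_i$ for each element. For each set, create a node with edges to its elements $a_i$. Feasibility then means that every $a_i$ is reachable, so the optimum equals that of set cover. A ratio $(1-\varepsilon)\ln k$ is therefore NP-hard to achieve [18].

## 7 Conclusion

Under the structural rank assumption, the allocation algorithm of [1] is exact for one output node and equal prices. For a fixed number of output nodes and a fixed price range, its row-by-row use has the best worst-case ratio possible in polynomial time, unless P = NP. In the setting of Section 5, the indirect method has the same property up to two sensors. Better guarantees require further structure, such as few unknown modules per output node. When both $k$ and $d$ are unrestricted, it remains open whether a ratio $L^{\eta}$ is NP-hard to achieve for some fixed $\eta>0$.

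## Appendix

### Proof of Lemma 1

Write $\mathcal Y=\mathcal X_j\cup\mathcal U$. Every $(\mathcal Y\cup\mathcal S_j)$–$\mathcal W_j$ disconnecting set $\mathcal Z$ contains $\bar{\mathcal W}_j$, because single vertices are paths.

Consider a path from $\mathcal Y\cup\mathcal N^+(\bar{\mathcal W}_j)$ to $\mathcal W_j'$. If it visits $\bar{\mathcal W}_j$, keep only the part after its last visit. The resulting path avoids $\bar{\mathcal W}_j$ and still starts in $\mathcal Y\cup\mathcal N^+(\bar{\mathcal W}_j)$, so it meets $\mathcal Z\setminus\bar{\mathcal W}_j$. Menger's theorem now gives (4). In particular,
$$
f_j(\mathcal U\cup\mathcal S_j)\ge|\bar{\mathcal W}_j|+b_{\mathcal Y\to\mathcal W_j'}\ge f_j(\mathcal U).
$$
Equality of the outer terms implies (2).

Conversely, assume (2), and let $\mathcal D$ be a minimum $\mathcal Y$–$\mathcal W_j'$ disconnecting set. The set $\mathcal D\cup\bar{\mathcal W}_j$ disconnects $\mathcal Y$ from $\mathcal W_j$. By (2) it has minimum size, and the union is disjoint. A maximum family of disjoint paths therefore reaches each node of $\bar{\mathcal W}_j$ from $\mathcal Y$ while avoiding $\mathcal D$.

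Suppose that a path from $\mathcal S_j$ to $\mathcal W_j$ avoids $\mathcal D\cup\bar{\mathcal W}_j$. It starts at an out-neighbor of some $w\in\bar{\mathcal W}_j$ and ends in $\mathcal W_j'$. Prefixing the path from $\mathcal Y$ to $w$ gives a walk from $\mathcal Y$ to $\mathcal W_j'$ that avoids $\mathcal D$, which is impossible. Hence $f_j(\mathcal U\cup\mathcal S_j)\le|\mathcal D|+|\bar{\mathcal W}_j|=f_j(\mathcal U)$. ∎

### Proof of Lemma 2

In $\Gamma$, the set $\mathcal W_j$ consists of $s$, $\mathcal A_j$ and all label nodes. The set $\mathcal S_j$ consists of $s$, all demand nodes and all outputs.

*(i)* Let $\tau$ be a satisfying assignment, and put
$$
\mathcal B=\bigcup_u\mathcal B_{u,\tau(u)},\qquad
\mathcal U_0=\{s\}\cup\mathcal B\cup\{x_{e,\tau|_e,h}\}_{e,h},\qquad
\mathcal D_j=\{s\}\cup\mathcal B\cup\mathcal A_j.\tag{5}
$$
Then $|\mathcal U_0|=|\mathcal D_j|\le1+M+NM\le(N+2)M$.

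The single vertices of $\{s\}\cup\mathcal B$ and the edges $x_{e,\tau|_e,h}\to a_{j,e,h}$ form $|\mathcal D_j|$ disjoint paths from $\mathcal U_0$ to $\mathcal D_j$. No node of $\mathcal W_j\setminus\mathcal D_j$ is reachable from $\mathcal U_0\cup\mathcal S_j$. Thus $f_j(\mathcal U_0\cup\mathcal S_j)=f_j(\mathcal U_0)$, and Lemma 1 applies.

*(ii)* Let $\mathcal D$ be a minimum $(\mathcal U\cup\mathcal S_j)$–$\mathcal W_j$ disconnecting set. It contains $\{s\}\cup\mathcal A_j$. By Lemma 1 it is also a minimum $\mathcal U$–$\mathcal W_j$ disconnecting set, so $|\mathcal D|\le|\mathcal U|$. Fix a maximum family of disjoint paths from $\mathcal U$ to $\mathcal W_j$.

Define the lists $\Lambda_u=\{\sigma:\mathcal B_{u,\sigma}\subseteq\mathcal D\}$, and put $\ell_e=\sum_{u\in e}|\Lambda_u|$. The blocks are disjoint, so
$$
\sum_e\ell_e=\sum_u(\deg u)|\Lambda_u|\le|\mathcal D|\le KNpm.\tag{6}
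$$

Let $E$ be the set of constraints $e$ for which some $a_{j,e,h}$ is outside $\mathcal U$. Such a node belongs to $\mathcal D$, so it lies on one of the fixed paths. It is not the first vertex of that path. Its predecessor is outside $\mathcal D$, because the path contains only one vertex of $\mathcal D$. Since $s\in\mathcal D$, the predecessor is a selector $x_{e,\pi,h}$.

A selector has no in-neighbors, so this one belongs to $\mathcal U$. Each of its edges to a label node is then a path from $\mathcal U$ to $\mathcal W_j$, and the label node must belong to $\mathcal D$. We conclude that every $e\in E$ has a satisfying assignment $\pi$ with $\pi(u)\in\Lambda_u$ for all $u\in e$.

Choose each variable independently and uniformly from its list, or arbitrarily if the list is empty. Each $e\in E$ is satisfied with probability at least $\ell_e^{-p}$. Suppose that $|E|>m/N$. By (6), the average of $\ell_e$ over $E$ is at most $pKN^2$. By Jensen's inequality, the expected fraction of satisfied constraints is at least
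$$
\frac{|E|}{m}(pKN^2)^{-p}>\frac1N(pKN^2)^{-p}\ge(pKN^3)^{-p}.
$$
This contradicts the hypothesis. Hence $|E|\le m/N$, and
$$
|\mathcal U\cap\mathcal A_j|\ge(m-|E|)Np\ge(N-1)M.\qquad∎
$$

### Proof of Theorem 2

We use the following result of [12], in the form stated in [19, Theorem 1.5].

**PCP theorem.** *For each $\nu\in(0,1)$ there are a constant $p$ and a polynomial-time map from Boolean formulas of size $n$ to constraint satisfaction instances with the following properties. The alphabet and the number of constraints have size $n^{O(1)}$, and each constraint involves at most $p$ variables. Satisfiable formulas give satisfiable instances. For unsatisfiable formulas, every assignment satisfies at most a fraction $2^{-(\log n)^{1-\nu}}$ of the constraints.*

Since $p$ is constant, $\Gamma$ can be built in polynomial time when $k,N\le n^{O(1)}$. Give the demand nodes price $\rho$ and all other nodes price 1. Put $K=k\rho$, and suppose that
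$$
(pKN^3)^p\le2^{(\log n)^{1-\nu}}.\tag{7}
$$

If the formula is satisfiable, Lemma 2(i) gives $\mathrm{OPT}\le(N+2)M$.

If it is unsatisfiable, let $\mathcal U$ be feasible. Either $|\mathcal U|>k\rho NM$, or Lemma 2(ii) applies to each of the disjoint sets $\mathcal A_1,\dots,\mathcal A_k$. In both cases $c(\mathcal U)\ge k\rho(N-1)M$. An algorithm with ratio less than
$$
k\rho\,\frac{N-1}{N+2}\tag{8}
$$
therefore decides satisfiability.

For (i), take $\nu=1/2$ and a constant $N$ for which (8) exceeds $k\rho-\varepsilon$. Then (7) holds for all large $n$.

For (ii), take $\nu=\mu/3$, $\rho=1$, $N=4$ and $k=2^{\lceil(\log n)^{1-\mu/2}\rceil}$. Again (7) holds for large $n$. Since $L\le n^{O(1)}$, the value $k/2$ of (8) eventually exceeds $2^{(\log L)^{1-\mu}}$. ∎

### Proof of Theorem 3

Use the parameters chosen for Theorem 2(ii). Merge the outputs of $\Gamma$ into one node $o$, keeping one unknown edge from each in-neighbor. Make every edge into a demand node known and equal to 1. The only target is $s\to o$. Let $\mathcal W_o$ be the set of in-neighbors of $o$. By (1), $\mathcal U$ is feasible exactly when row $s$ of $T_{\mathcal W_o\mathcal U}$ is generically outside the span of the other rows.

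Suppose that the formula is satisfiable, and use $\mathcal U_0$ from (5). Subtract the columns of all chosen selectors from column $s$. This cancels every demand coordinate. The remaining label coordinates lie in $\mathcal B$ and are cancelled by the unit columns of these nodes. The column space thus contains the unit vector at $s$, so $\mathcal U_0$ is feasible and $\mathrm{OPT}\le(N+2)M$.

Now suppose that the formula is unsatisfiable, and let $\mathcal U$ be feasible with $|\mathcal U|\le kNM$. Fix $j$ and delete the nodes of all $\mathcal A_i$ with $i\ne j$. Their only out-neighbor is $o$. The effect on $T_{\mathcal W_o\mathcal U}$ is therefore to delete their rows, and then some zero columns. Row $s$ stays outside the span of the others, so the remaining allocation is feasible in the smaller network.

The smaller network satisfies Assumption 1. To see this, join a row and a column of $G-I$ whenever their entry is a known nonzero constant. Column $s$ meets row $s$ and the rows in $\mathcal A_j$. A selector column meets one row in $\mathcal A_j$ and its own row, which meets no other column. Every other column meets just one row. This bipartite graph is a forest. Hence each minor that is independent of $\theta$ has at most one nonzero term, and no cancellation can occur.

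Condition (2) therefore holds in the smaller network. Its paths into $\mathcal W_j$ are exactly those of $\Gamma$, so Lemma 2(ii) gives $|\mathcal U\cap\mathcal A_j|\ge(N-1)M$. This holds for every $j$, and thus $\mathrm{OPT}\ge k(N-1)M$. The gap is again (8), which completes the proof. ∎

### Proof of Theorem 4

Two observations are used. First, transposing $G$ reverses all edges and exchanges actuators with sensors, while preserving feasibility. Second, adding actuators or sensors preserves feasibility. So if $(\mathcal U,\mathcal C)$ is feasible, then $\mathcal U$ is a feasible allocation in the network, and $\mathcal C$ is a feasible allocation in the reversed network.

*(i)* The minimum set $\mathcal D$ is disjoint from $\bar{\mathcal W}_j$ [1, Proposition 5], and it disconnects $\mathcal U=\mathcal D\cup\bar{\mathcal W}_j$ from $\mathcal W_j'$. By the factorization through disconnecting sets [1, Theorem 5], each admissible model satisfies $T_{\mathcal W_j'\mathcal U}=Q\,T_{\mathcal D\mathcal U}$ for some rational matrix $Q$. Row $j$ of the network equation gives
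$$
T_{j\mathcal U}-I_{j\mathcal U}
=G_{j\bar{\mathcal W}_j}T_{\bar{\mathcal W}_j\mathcal U}+G_{j\mathcal W_j'}Q\,T_{\mathcal D\mathcal U}.
$$
All principal minors of $I-G$ are nonzero, so Jacobi's complementary minor identity shows that $T_{\mathcal U\mathcal U}$ is invertible. The targets are the entries of $(T_{j\mathcal U}-I_{j\mathcal U})T_{\mathcal U\mathcal U}^{-1}$ indexed by $\bar{\mathcal W}_j$. This proves feasibility.

Put $r=|\mathcal U|$, and let $(\mathcal U^*,\mathcal C^*)$ be optimal. By (3) and Theorem 1, $r=b_{\mathcal S_j\to\mathcal W_j}$ and $|\mathcal U^*|\ge r$.

Take $r$ disjoint paths from $\mathcal S_j$ to $\mathcal W_j$. Discard those that start in $\bar{\mathcal W}_j$ or contain $w_j$. At least $r-k-1$ remain. For some $w_i\in\bar{\mathcal W}_j$, at least $(r-k-1)/k$ of them start in $\mathcal N^+(w_i)$. Adding the single vertex path $w_j$ gives
$$
b_{\mathcal N^+(w_i)\to\mathcal W_j\cup\{w_j\}}\ge\frac{r-1}{k}.
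$$
By Theorem 1, the left side is the minimum number of signals for the target $w_j\to w_i$ in the reversed network. Hence $|\mathcal C^*|\ge(r-1)/k$, and
$$
\mathrm{OPT}\ge\alpha r+\beta\frac{r-1}{k}=\alpha+\frac{(\alpha+\beta)(r-1)}{\gamma}.
$$
The indirect experiment costs at most $\alpha+(\alpha+\beta)(r-1)+2\beta$. Since $\gamma\ge1$, the bound follows.

*(ii)* Use the reversal of $\Gamma$, with constant $N$, $K=k$ and $\nu=1/2$. Its targets are the $k$ modules $o_j\to s$, which share one output node.

Suppose that the formula is satisfiable. In $\Gamma$, excite $\mathcal U_0$ and measure $\mathcal C_0=\bigcup_j(\mathcal D_j\cup\{o_j\})$, with the sets from (5). The in-neighbors of $o_j$ outside $\mathcal D_j$ are unreachable from $\mathcal U_0$. Every admissible model therefore satisfies
$$
T_{o_j\mathcal U_0}=G_{o_j\mathcal D_j}T_{\mathcal D_j\mathcal U_0}.
$$
The last matrix is square, and it is generically invertible by the disjoint paths in Lemma 2(i). So the experiment is feasible. As $k\ge2$, we have $|\mathcal C_0|\le1+M+kNM+k\le k(N+2)M$. Transposition gives, for the reversed network,
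$$
\mathrm{OPT}\le(k\alpha+\beta)(N+2)M.
$$

Suppose that the formula is unsatisfiable, and let $(\mathcal U,\mathcal C)$ be feasible in the reversed network. Then $\mathcal C$ is a feasible allocation in $\Gamma$, so $|\mathcal C|\ge k(N-1)M$ as in the proof of Theorem 2. In the reversed network, each of the $kNM$ demand nodes is both an out-neighbor of a target input and an in-neighbor of $s$. Theorem 1 gives $|\mathcal U|\ge kNM$. Thus
$$
\mathrm{OPT}\ge k(\alpha+\beta)(N-1)M.
$$
The quotient of the two bounds is $\gamma(N-1)/(N+2)$. For a sufficiently large constant $N$, the guarantee $(\gamma-\varepsilon)\,\mathrm{OPT}+2\beta$ distinguishes the two cases. ∎

### Proof of Theorem 5

If $\mathcal U$ is infeasible for $w_j$, Lemma 1 gives $f_j(\mathcal U)<|\mathcal W_j|$. Each nonzero $\phi_j$ therefore lies in $[1,\lambda^{d-1}]$. Also, no $\phi_j$ increases when a node is added.

Let $\mathcal U^*$ be optimal, and let $\mathcal U$ be infeasible for $w_j$. Some $v\in\mathcal U^*$ increases $f_j(\mathcal U)$. Otherwise, submodularity and the feasibility of $\mathcal U\cup\mathcal U^*$ would give
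$$
f_j(\mathcal U\cup\mathcal S_j)\le f_j(\mathcal U\cup\mathcal U^*\cup\mathcal S_j)=f_j(\mathcal U\cup\mathcal U^*)=f_j(\mathcal U),
$$
contrary to Lemma 1. Adding this $v$ removes at least a fraction $1-1/\lambda$ of $\phi_j$. Summing over the rows yields
$$
\sum_{v\in\mathcal U^*}\bigl[\Phi(\mathcal U)-\Phi(\mathcal U\cup\{v\})\bigr]\ge(1-1/\lambda)\,\Phi(\mathcal U).
$$

Let $\Phi_i$ be the potential after $i$ steps. The last inequality shows that every step decreases the potential, and that the node $v_i$ chosen in step $i$ satisfies
$$
c(v_i)\le\frac{\lambda}{\lambda-1}\,\mathrm{OPT}\cdot\frac{\Phi_{i-1}-\Phi_i}{\Phi_{i-1}}.
$$
The last quotient equals 1 in the final step and is at most $\ln(\Phi_{i-1}/\Phi_i)$ in every earlier step. The potential starts at no more than $k\lambda^{d-1}$ and is at least 1 before the final step. Summation gives the stated ratio. ∎
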